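# Randomized Convex Optimization Requires Superquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional running time lower bounds for randomized convex optimization in $d$ dimensions, with no restriction on memory or on the number of queries. Finding a point in a ball of radius $\epsilon$ with a separation oracle takes time $\tilde\Omega(d^3\log(1/\epsilon))$ if the oracle's choice of hyperplane may depend on earlier queries. This matches cutting plane methods. Against an oracle that is a fixed function of the query, the time is $\tilde\Omega(d^{5/2}\log(1/\epsilon))$. Minimizing a $1$-Lipschitz convex function with a fixed first-order oracle takes time $\tilde\Omega(d^{9/4}\log(1/\epsilon))$. These bounds hold for multitape Turing machines already at $\epsilon=1/\mathrm{poly}(d)$. At $\epsilon=2^{-d}$ they hold for random access machines with arbitrary unit-cost operations on $O(\log(1/\epsilon))$-bit words.

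## 1 Introduction

We study two problems over the unit ball of $\mathbb R^d$. In *minimization*, we seek an $\epsilon$-optimal point of a $1$-Lipschitz convex function, given a first-order oracle. In *feasibility*, we seek a point of a convex set that contains a ball of radius $\epsilon$, given a separation oracle.

Write $L=\log(1/\epsilon)$. For small $\epsilon$, both problems need $\Theta(dL)$ queries [NY83]. A query has $d$ entries, so this accounts for time $\Omega(d^2L)$. Cutting plane methods attain the optimal number of queries with $O(d^3L)$ arithmetic operations. Jiang, Lee, Song and Wong proved this bound and conjectured that it is optimal for feasibility [JLSW20, Conjecture 1.7].

Marsden, Sharan, Sidford and Valiant [MSSV22] asked whether a method can be as economical as gradient descent and still make the optimal number of queries. They suggested that time lower bounds for cutting plane methods might be comparable in difficulty to P versus NP. They proved instead that small *memory* forces extra queries, by hiding the problem in a random subspace. Obozov and Gasnikov [OG26] recently proposed a cubic time bound for deterministic feasibility algorithms at exponentially small $\epsilon$. They leave open both bit complexity and a cubic bound for randomized algorithms.

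We show that the hidden subspace approach gives time lower bounds for randomized algorithms with unlimited memory. In our model, computation is free and only memory accesses and queries take time. Memory is accessed in blocks of $B$ words. The case $B=1$ covers the word RAM, and $B=d$ covers vector machines and multitape Turing machines.

**Theorem 1.** *Fix any constant $\kappa$. Suppose that $300\log d\le L\le d^\kappa$, that words have at most $\kappa L$ bits, and that $1\le B\le d$. Let $\mu=\min\{1,BL/d\}$. A randomized algorithm with success probability at least $2/3$ needs time*

* *(a) $\Omega(\mu\,d^{3}L/\log^{2}d)$ for feasibility with a history-dependent separation oracle;*
* *(b) $\Omega(\mu\,d^{5/2}L/\log^{3/2}d)$ for feasibility with a fixed separation oracle;*
* *(c) $\Omega(\mu\,d^{9/4}L/\log^{9/4}d)$ for minimization with a fixed first-order oracle.*

We have $\mu=1$ for Turing machines throughout this range of accuracies, and for the word RAM when $L\ge d$. Every instance is drawn in advance from a distribution that does not depend on the algorithm. In part (a), the feasible set is a fixed ball. The oracle remembers earlier queries, but sees neither the algorithm's coins nor its memory.

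When $\mu=1$ and words have $\Theta(L)$ bits, part (a) is tight up to the factor $\log^2d$. Indeed, Vaidya's method can be run with $O(dL)$ queries and $O(d^2L)$ bits of memory [BZJ23b], and reading all of that memory in each iteration takes total time $O(d^3L)$.

### 1.1 Technical Overview and Contributions

As in [MSSV22], useful queries must lie near a random subspace, described by a matrix $A$. We add to each useful oracle answer a large random vector orthogonal to that subspace. This *mask* does not change the cut within the subspace, but it must be removed before the cut can be used. The algorithm may store $A$ in any form it likes. We show that it must reread a large part of what it stored each time it removes a mask.

**Definition 1 (Informal version of the Unmasking Game).** A Keeper holds a matrix $A$ with large random entries. A Player holds $(z,Az+v)$, where $z$ and $v$ are standard Gaussian vectors. They communicate, and the Player tries to estimate $v$ to a small constant relative error.

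The Player can win by sending $z$, or by receiving $A$. We prove that if both parties send only a small fraction of this information, her success probability is exponentially small.

The difficulty is that a constant-accuracy estimate has only $O(d)$ bits, far fewer than the Player may send. We therefore analyze each transcript by Fourier methods. Its significant frequencies lie near a subspace of half the dimension, and in the remaining directions it cannot locate $v$.

Each hard instance forces the algorithm to win this game many times in succession. For feasibility, the algorithm must follow a random walk to the center of the ball. For minimization, it must follow a Nemirovski function while a second convex function, the *wall*, penalizes inaccurate steps. Every facet of the wall has its own mask.

### 1.2 Related Work

**Memory-query tradeoffs.** The subspace barrier, the division into phases and the reduction to a game come from [MSSV22]. Stronger tradeoffs appear in [BZJ23a, CP23, Bla24, MNS26], and the feasibility bounds among them also use history-dependent oracles. Chen and Peng [CP23] charge for each new Nemirovski vector separately. Menart, Nikolov and Shamir [MNS26] confine useful queries to a low-dimensional subspace and use the wall function of [BJLLS19]. Our wall is a random polyhedral version of that function.

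**Time lower bounds for convex optimization.** The closest work is [OG26], which treats feasibility with a fixed oracle in a model with exact real semialgebraic operations. For deterministic algorithms it states the bound $\Omega(d^2L\min\{d,L\})$. For randomized algorithms it states $\tilde\Omega(d^{7/3}L)$, and $\tilde\Omega(d^{5/2}L)$ if only $O(dL)$ queries are allowed. Both randomized bounds require $L$ to exceed an unspecified function of $d$. Masked normals of the form we use appear in that paper, where they are analyzed by dimension counting.

Theorem 1(b) obtains the exponent $5/2$ with no query budget and at explicit accuracy. We know of no earlier counterpart of (a) or (c) for randomized algorithms. The machine models are incomparable: theirs has exact reals, while ours has finite words and arbitrary instructions.

**Data structure lower bounds.** The passage from memory probes to asymmetric communication is classical [MNSW98]. Clifford, Grønlund and Larsen [CGL15] used large fields to obtain strong probe bounds for exact matrix-vector multiplication, and high accuracy plays the same role here. Related problems with short outputs over $\mathbb F_2$ are treated in [CKLM18]. Section 4.2 also uses noise flooding, an idea from homomorphic encryption [Gen09].

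### 1.3 Future Work

We do not know whether (b) and (c) are tight. In particular, a cubic randomized bound against a *fixed* separation oracle remains open. For the word RAM at $\epsilon=1/\mathrm{poly}(d)$, Theorem 1 gives nothing beyond the query bound. Our proofs also do not cover exact real arithmetic.

## 2 Setup and Overview of Results

Logarithms are in base 2, and $\gamma$ denotes the standard Gaussian measure or its density. The dimension $d$ is sufficiently large. Implied constants may depend on $\kappa$. Words have $w\le\kappa L$ bits.

**Definition 2 (Algorithm).** The memory consists of cells of $Bw$ bits, initially zero, with $Bw$-bit addresses. The processor starts each iteration knowing only the iteration number, a read-only random string, and the previous query and its answer. It adaptively reads and writes cells, using unlimited computation and scratch space. It then issues a query or an output. These lie in the unit ball and have coordinates in $2^{-w}\mathbb Z$. Each read or write, called a *probe*, takes time $B$. Each query takes time $d$.

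To simulate a multitape Turing machine with $B=d$, store $\Theta(dw)$ consecutive tape symbols in each cell. Then $O(1)$ probes suffice for every $d$ steps and for every oracle call. If an oracle call costs the machine at least $d$ steps, the simulation loses only a constant factor.

**Definition 3 (Oracles).** A separation oracle for $K$ either confirms that $x\in K$, or returns $g$ with $\langle g,x-x'\rangle>0$ for all $x'\in K$. It is *fixed* if the answer depends only on $x$, and *history-dependent* if it may also depend on earlier queries. A first-order oracle returns the value and a subgradient determined by $x$, with all entries rounded down to $2^{-w}\mathbb Z$.

The separating vectors in our constructions have $O(L)$-bit entries.

### 2.1 Proof Strategy

Set
$$m=\lfloor d/100\rfloor,\qquad n=d-m,\qquad Q=2^{\lfloor L/12\rfloor}\ge d^{20}.$$
We work in the ball of radius $Q^2$ and rescale at the end. Let $A\in\mathbb R^{m\times n}$ have independent $N(0,Q^2)$ entries. For $x\in\mathbb R^d$, let $y$ denote its last $m$ coordinates. Define the residual, the lift and the masked vector by
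$$r(x)=(I_n\ \ A^\top)x,\qquad \ell(y)=(-A^\top y,\,y),\qquad \mathcal E(p;z)=(z,\,Az+p).$$
These maps are linear, $r(\ell(y))=0$, and
$$\langle \mathcal E(p;z),x\rangle=\langle p,y\rangle+\langle z,r(x)\rangle. \tag{1}$$
Thus $\mathcal E(p;z)$ acts like $p$ near the subspace $r(x)=0$.

We analyze each instance through a *resisting oracle*, which proceeds in phases. Each phase introduces one new masked vector. It ends when the algorithm forms a query that passes a certain test, and that query is handed, unanswered, to the next phase. The output is treated as a final query.

Call a phase *short* if it ends within time
$$t_0=c\,\mu d^2/\log d$$
of its start. A short phase answers at most $q=\lfloor cd/\log d\rfloor$ queries.

We stop all runs after time $d^3L$, so every run has $d^{O(1)}$ queries. Let $\tau=\sqrt{C_1\log d}$. We choose $C_1$ large enough that Gaussian tails at $\tau/4$ survive our union bounds over $d^{O(1)}$ events. The constant $c>0$ is chosen last, and sufficiently small.

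### 2.2 Proof Components

**Definition 4 (Unmasking Game).** Fix subspaces $V\subseteq\mathbb R^m$ and $Z\subseteq\mathbb R^n$ with $\dim V\ge m/2$ and $\dim Z\le m$. Independently of $A$ and of each other, draw $z\sim N(0,I_n)$ and a standard Gaussian vector $v$ in $V$.

The Keeper sees $A$. The Player sees $\mathcal E(v;z)$ and the restriction of $A$ to $Z$. They run an interactive protocol, possibly randomized. The Player sends at most $\frac12m\log Q$ bits and the Keeper sends at most $\frac14m^2\log Q$ bits. The Player then outputs $\hat v$. She wins if $\|v\|\le2\sqrt m$ and $\|\hat v-v\|\le4\delta\sqrt m$.

**Theorem 2.** *There is an absolute constant $\delta\in(0,1/20]$ such that every protocol wins with probability at most $2^{-2m}$.*

We fix this $\delta$. The proof is in Section 5.

**Definition 5 (Time-sensitive class).** A distribution over instances is *time-sensitive with depth $D$* if every deterministic algorithm succeeds within time $Dt_0$ with probability $o(1)$, uniformly over algorithms.

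### 2.3 Main Results

**Theorem 3.** *For the three problems of Theorem 1, there are time-sensitive classes with respective depths*
$$\Omega\!\left(\frac{dL}{\log d}\right),\qquad \Omega\!\left(\frac{d^{1/2}L}{\log^{1/2} d}\right),\qquad \Omega\!\left(\frac{d^{1/4}L}{\log^{5/4}d}\right).$$

*Proof of Theorem 1.* Suppose an algorithm succeeds with probability $2/3$ within time $Dt_0$ on every instance. The instance distribution is independent of the random string. Some fixed string therefore succeeds with probability $2/3$ over the instance, contradicting Definition 5. Substituting the depths from Theorem 3 gives the three bounds. ∎

## 3 From Algorithms to the Unmasking Game

A *snapshot* consists of the iteration number, the pending query and the memory. The Keeper will act as the memory and the Player as the processor.

**Lemma 4 (Replay).** *Suppose the Keeper holds a snapshot reached within time $d^3L$. Suppose the Player can produce each subsequent oracle answer after receiving $O(dL)$ bits from him. Then she can continue the run for time $t_0$ within the communication limits of the game.*

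*Proof.* There are $d^{O(1)}$ nonzero cells, and their addresses have $d^{O(1)}$ bits. The product of the pairwise differences of these addresses has $d^{O(1)}$ prime factors. Hence the addresses are distinct modulo some prime with $O(\log d)$ bits. The Keeper sends this prime, the iteration number and the pending query.

The Player records her own writes. To read any other cell, she sends its address modulo the prime. The Keeper returns the address and content of the nonzero cell with that residue, if there is one. This determines the content she wants.

She stops after time $t_0$, so there are at most $t_0/B\le cdL/\log d$ probes and at most $q$ queries. She sends $O(cdL)$ bits and the Keeper sends $O((t_0+d)L)$ bits. Both amounts are within the limits when $c$ is small. ∎

The Player usually cannot tell which kind of answer the oracle would give. We put that information in a *script*. Each fixed script defines a protocol, and we take a union bound over scripts.

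## 4 The Hidden Ball and the Masked Nemirovski Function are Time-Sensitive

Each construction has a good event $\mathcal G$ of probability $1-o(1)$. Outside this event we substitute an arbitrary legal instance.

### 4.1 The Hidden Ball is Time-Sensitive

Let $\lambda_0=2\tau/(\delta\sqrt m)$. Take $\lambda=\lambda_0^2$ for the history-dependent oracle and $\lambda=\lambda_0$ for the fixed oracle. Put
$$N=\lfloor \ln Q/(2\lambda)\rfloor,\qquad \rho_j=(1-\lambda)^j.$$
Then $\rho_N\ge1/Q$, and $N$ has the order claimed in Theorem 3 in each case.

Draw independent $v_j\sim N(0,I_m)$ and $z_j\sim N(0,I_n)$ for $1\le j\le N$. Starting from $c_0=0$, define
$$c_j=c_{j-1}+\frac{\rho_j}{\sqrt m}v_j,\qquad b_j=\mathcal E(c_{j-1};0)+\frac{\rho_j}{\sqrt m}\mathcal E(v_j;z_j).$$
Let $a_i=\mathcal E(0;e_i)$ for $i\le n$, so that $\langle a_i,x\rangle=r_i(x)$. A bar denotes rounding to multiples of $Q^{-10}$. The feasible set $K$ is the ball of radius $Q^{-6}$ about $\overline{\ell(c_N)}$. After rescaling, its radius is $Q^{-8}\ge\epsilon$.

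Let $\mathcal G$ be the event that $\|A\|\le Qd$ and that $\|v_j\|\le2\sqrt m$ and $\|z_j\|\le2\sqrt n$ for all $j$. On $\mathcal G$ we have $\|c_j\|\le2/\lambda\le d$. The vectors $\ell(c_N)$ and $b_j$ have norm at most $Q^2/2$. In particular, $K$ lies in the domain.

For $y\ne c_j$, write $\omega_j=(y-c_j)/\|y-c_j\|$. Call the index $j$ *safe* for $y$ if
$$\|y-c_j\|>\delta\rho_j\quad\text{and}\quad\langle\omega_j,c_N-c_j\rangle\le\delta\rho_j/2 .$$

**Lemma 5.** *Assume $\mathcal G$ and $\|x\|\le Q^2$.*

1. *If $\pm\langle\bar a_i,x\rangle>Q^{-4}$, then the "barrier cut" $\pm\bar a_i$ separates $x$ from $K$.*
2. *If no barrier cut applies and $j$ is safe, then "cut $j$", the vector $(0,y)-\bar b_j$, separates $x$ from $K$.*

*Proof.* Every $x'\in K$ is within $2Q^{-6}$ of $\ell(c_N)$. Hence $|\langle\bar a_i,x'\rangle|\le4dQ^{-5}+\sqrt d\,Q^{-8}<Q^{-4}$, which proves the first part.

In the second part, $\|r(x)\|\le2\sqrt d\,Q^{-4}$. The unrounded cut is $g=\mathcal E(y-c_j;-\rho_jz_j/\sqrt m)$. By (1) and safety,
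$$\langle g,x-\ell(c_N)\rangle\ge\langle y-c_j,y-c_N\rangle-O(\sqrt d\,Q^{-4})\ge\tfrac12\delta^2Q^{-2}-O(\sqrt d\,Q^{-4}).$$
Since $\|g\|\le2Q^2$, rounding $b_j$ and replacing $\ell(c_N)$ by $x'$ changes this by $O(Q^{-4})$. It remains positive. ∎

**The oracles.** Phase $J$ ends at the first query with $\|y-c_J\|\le\delta\rho_J$. Call $j\le J$ *$J$-admissible* if
$$\|y-c_j\|>\delta\rho_j\quad\text{and}\quad\langle\omega_j,v_l\rangle\le\tau\ \text{ for all } j<l\le J.$$
When $\lambda=\lambda_0$, every $N$-admissible index is safe, because $\sum_{l>j}\rho_l\le\rho_j/\lambda$.

Both true oracles confirm membership if $x\in K$. Otherwise they return the first applicable barrier cut. If there is none:

* The history-dependent oracle returns cut $J$, where $J\le N$ is the current phase, provided $J$ is safe.
* The fixed oracle returns cut $j$ for the smallest $N$-admissible $j$, provided one exists.

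In all remaining cases they return $x-\overline{\ell(c_N)}$. By Lemma 5, both are valid separation oracles.

In phase $J\le N$, the resisting oracle also returns the first applicable barrier cut. If there is none, it returns cut $J$ in the history-dependent case. In the fixed case it returns the cut with the smallest $J$-admissible index. Such an index exists: the query has not ended phase $J$, so $J$ itself qualifies. The run through phase $J$ is therefore independent of $v_{J+1},\dots,v_N$.

**Lemma 6.** *With probability $1-o(1)$, the resisting oracle agrees with the true oracle until phase $N$ ends, and no query answered before then lies in $K$.*

*Proof.* Condition on the run up to a query answered in phase $J$.

In the history-dependent case, $\langle\omega_J,c_N-c_J\rangle$ is a centered Gaussian. Its variance is at most $\rho_J^2/(\lambda m)=(\delta\rho_J/2\tau)^2$. So $J$ is unsafe with probability at most $e^{-\tau^2/2}$.

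In the fixed case, each inequality $\langle\omega_j,v_l\rangle\le\tau$ with $j\le J<l$ fails with probability at most $e^{-\tau^2/2}$. If none fails, then $J$-admissibility and $N$-admissibility coincide for all $j\le J$.

Take a union bound over all queries and indices. On the resulting event and $\mathcal G$, Lemma 5 shows that every answer strictly separates its query from $K$. The true oracle then gives the same answer. ∎

**Lemma 7.** *For each $J$, the probability that $\mathcal G$ holds and phase $J$ is short is at most $2^{-m}$.*

*Proof.* Fix $(v_j,z_j)$ for $j<J$. Play the game with $(v,z)=(v_J,z_J)$, $V=\mathbb R^m$ and $Z=\{0\}$. The snapshot at the start of phase $J$ is now a function of $A$, so the Keeper has it.

A script lists the cuts returned during the phase, by index and sign. A short phase has at most $(q+1)(2n+N)^q\le2^m$ possible scripts.

Fix a script. The Keeper sends $\bar a_i$, or $\bar b_j$ with $j<J$, whenever the script calls for it. The Player computes $\bar b_J$ from her input. By Lemma 4, she can replay the phase. From the final query she outputs
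$$\hat v=\sqrt m\,(y-c_{J-1})/\rho_J.$$
If the actual phase is short and follows this script, then $\|\hat v-v_J\|\le\delta\sqrt m$, so on $\mathcal G$ she wins. Theorem 2 and a union bound over scripts finish the proof. ∎

With probability $1-o(1)$, success thus requires all $N$ phases to end, and none of them is short. This proves the first two cases of Theorem 3.

### 4.2 The Masked Nemirovski Function is Time-Sensitive

The function consists of independent stages at decreasing scales. We reset the notation of Section 4.1.

**One stage.** Put
$$N=\left\lfloor\left(\frac{\delta\sqrt m}{32\tau}\right)^{1/2}\right\rfloor,\qquad\alpha=\frac1{4N\tau},\qquad M=\lceil e^m\rceil.$$
Note that $\alpha\sqrt m\ge8N/\delta$.

For $l=1,\dots,N$, draw $v_l\sim N(0,P_{l-1})$, where $P_l$ projects onto the orthogonal complement of $v_1,\dots,v_l$ in $\mathbb R^m$. Also draw masks $z_l\sim N(0,I_n)$. Write $u_l=v_l/\sqrt m$ and $y_l=\langle u_l,y\rangle$.

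Independently, draw $M$ *codewords* $(p,z)\sim N(0,I_m)\otimes N(0,d^8I_n)$. Let
$$C_j=\{p:|\langle p,u_l\rangle|\le\tau\text{ for all }l\le j\}.$$
Define $f_j(y)$ as the maximum of the following *level-$j$ pieces*:

* the chain pieces $\pm(y_l-2N)-l$, for $l\le j$;
* the wall pieces $\alpha\langle p,y\rangle-4N$, for codewords with $p\in C_j$.

Say that $y$ *passes* $j$ if $y_j\ge1/2$ and $\|P_jy\|\le\delta$. Let $y^*=2N\sum_l u_l/\|u_l\|^2$.

We use $S=\lfloor\log Q/(5\log d)\rfloor$ independent stages. Let $\mathcal G$ be the event that $\|A\|\le Qd$ and that every stage has these two properties.

* **(G1)** For all $l$, $0.9\le\|u_l\|\le1.1$ and $\|z_l\|\le2\sqrt n$. Every codeword has $\|p\|\le4\sqrt m$ and $\|z\|\le4d^4\sqrt n$.
* **(G2)** For every $j$ and every closed halfspace $H$ with $\gamma(H\cap C_j)>d^3/M$, some codeword has $p\in H\cap C_j$.

Gaussian concentration gives (G1) with probability $1-o(1)$. For (G2) we use the $\eta$-net theorem [BEHW89]. It states that, for a class of VC dimension at most $k\le M$ and for $\eta M\ge8$, the probability that $M$ independent samples miss some member of measure greater than $\eta$ is at most $2(2eM/k)^k2^{-\eta M/2}$. Here $k=m+1$ and $\eta M=d^3$. Thus $\Pr[\mathcal G]=1-o(1)$.

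**Lemma 8.** *On $\mathcal G$, the following hold in each stage.*

1. *Every piece is $\sqrt m$-Lipschitz and is at most $2N$ at the origin. Also $\|y^*\|\le\sqrt d/4$ and $f_N(y^*)\le-1$.*
2. *If $y$ does not pass $j$, then $f_j(y)\ge(1+\|y\|)/d$. Moreover, $f_j(y)$ exceeds every chain piece with $l>j$ by at least $1/4$.*
3. *If a level-$j$ wall piece is at least $f_j(y)-1$ at $y$, then $\|P_jy\|\ge(1+\|y\|)/d$.*

*Proof.* Write $G=\|P_jy\|$ and $D=\max_{l\le j}|y_l|$. For each codeword with $p\in C_j$,
$$\alpha\langle p,y\rangle\le D/3+\sqrt m\,G,\qquad f_j(y)\ge D-3N,\qquad\|y\|\le G+1.2\sqrt N D. \tag{2}$$
Part 1 follows from (G1) and (2), since $y^*_l=2N$, $P_Ny^*=0$ and $N\le d^{1/4}$.

For part 2, chain pieces with $l>j$ are at most $2N+1.1G-j-1$. Suppose first that $G>\delta$. The set $\{p\in C_j:\langle p,y\rangle\ge\sqrt m\,G\}$ has measure at least
$$\tfrac12\gamma(C_j)\Pr[N(0,1)\ge\sqrt m]>d^3/M.$$
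By (G2),
$$f_j(y)\ge8NG/\delta-4N\ge2N+2G.$$
If instead $G\le\delta$, then $y_j<1/2$, and so $f_j(y)\ge2N-j-1/2$. Both cases give the required margin, and also $f_j(y)\ge\max\{1,G\}$. By (2), $1+\|y\|=O(N^{3/2})f_j(y)\le d f_j(y)$.

For part 3, the first two inequalities in (2) give $\sqrt m\,G\ge2D/3+N-1$. The third then gives $1+\|y\|\le dG$. ∎

**The function.** Number the stages $s=0,\dots,S-1$. Define their origins and local coordinates by
$$o_0=0,\qquad o_{s+1}=o_s+d^{-2s}y_s^*,\qquad y^{(s)}=d^{2s}(y-o_s).$$
A piece of stage $s$ has the form $\sigma\langle p,\cdot\rangle+\beta$ with $|\sigma|\le1$, where $(p,z)$ is a codeword or a pair $(v_l,z_l)$. Its *masked piece* is
$$x\mapsto d^{-5s}\Big(\sigma d^{2s}\big\langle\mathcal E(p;z),\,x-\ell(o_s)\big\rangle+\beta\Big). \tag{3}$$
Let $F$ be the maximum of the barrier pieces $\pm Q^6r_i(x)-1$ and the masked level-$N$ pieces of all stages. The oracle returns the value and gradient of the first maximizing piece in a fixed order.

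On $\mathcal G$, the function $F$ is $Q^8$-Lipschitz. The instance on the unit ball is $Q^{-10}F(Q^2x)$.

By (1), the bracket in (3) equals the original piece at $y^{(s)}$ plus a mask term of size at most $Q\|r(x)\|$. Each masked piece is therefore at most $dQ^2+Q\|r(x)\|$ on the domain. This gives the following fact.

> (∗) If a masked piece is at least as large as every barrier piece at $x$, then $\|r(x)\|\le Q^{-3}$. In that case all mask terms have size at most $Q^{-2}$.

The local coordinate of $o_S$ in stage $s$ is within $1/d$ of $y_s^*$. By Lemma 8(1), $F(\ell(o_S))\le0$. This point lies in the domain, so $\min F\le0$.

**The resisting oracle.** The phases are the pairs $(s,j)$ in lexicographic order. Phase $(s,j)$ ends at the first query for which $y^{(s)}$ passes $j$. During this phase, the oracle answers according to the function $F_{s,j}$ formed from the barrier, the masked level-$N$ pieces of earlier stages, and the masked level-$j$ pieces of stage $s$.

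**Lemma 9.** *With probability $1-o(1)$, the resisting oracle agrees with the oracle for $F$ until the last phase ends, and every query answered before then has $F(x)\ge1/Q$.*

*Proof.* Suppose a wall piece of stage $s$ with $\|p\|\le4\sqrt m$ is returned in phase $(s,j)$. For $l>j$, condition on the run so far and on $v_1,\dots,v_{l-1}$. Then $\langle p,u_l\rangle$ is a centered Gaussian of variance at most $16$. By a union bound, with probability $1-o(1)$ every returned codeword lies in its stage's set $C_N$. Hence every returned piece is a piece of $F$. Assume this and $\mathcal G$.

Let $x$ be answered in phase $(s,j)$. We show that each piece of $F$ missing from $F_{s,j}$ is strictly below $F_{s,j}(x)$. By (∗), we may assume $\|r(x)\|\le Q^{-3}$. For the missing chain pieces of stage $s$, the claim follows from Lemma 8(2).

For stage $s+k$ with $k\ge1$, we have $\|y^{(s+k)}\|\le d^{2k}(\|y^{(s)}\|+\sqrt d)$. Ignoring mask terms, and in units of $d^{-5s}$, its pieces are therefore at most
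$$d^{-5k}d^{2k+1}(1+\|y^{(s)}\|)\le d^{-2}(1+\|y^{(s)}\|).$$
By Lemma 8(2), this is below $f_j(y^{(s)})$ by at least $1/(2d)$, which exceeds the mask terms. So the two oracles return the same piece.

Finally, if $\|r(x)\|\le Q^{-3}$, then $F(x)\ge d^{-5s}/(2d)\ge1/Q$. Otherwise the barrier exceeds $1$. ∎

After rescaling, the gap $1/Q$ becomes $Q^{-11}>\epsilon$. So success requires all $SN$ phases to end.

It remains to rule out short phases. A returned wall piece can depend strongly on the vector that the Player is trying to learn. The next lemma shows that, up to a polynomial loss in probability, this dependence is a shift along that vector.

Consider a stage at level $i$ and a local query $y$. Put $\tilde y=y/(1+\|y\|)$. A *hint* is a triple $(\theta,a,b)$ of multiples of $d^{-3}$ in $[-d^2,d^2]$. It defines the set
$$\Theta=\{p'\in C_{i-1}:\langle p',(I-P_{i-1})\tilde y\rangle\ge\theta\}.$$
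If $\gamma(\Theta)>0$, let $\pi$ be the density of
$$p'+aP_{i-1}\tilde y+bu_i,\qquad p'\sim\gamma\text{ conditioned on }\Theta. \tag{4}$$

**Lemma 10.** *Assume $\mathcal G$. Suppose the resisting oracle returns the wall piece of a codeword $(p,z)$, from a stage at level $i$, at local query $y$. Then some hint satisfies $\pi(p)\ge Md^{-O(1)}\gamma(p)$.*

*Proof.* By (∗), the piece is within $2Q^{-2}$ of $f_i(y)$. Lemma 8(3) gives $\|P_i\tilde y\|\ge1/d$. Let $\omega=P_i\tilde y/\|P_i\tilde y\|$ and $p_0=\langle p,\omega\rangle$.

Since $P_i\tilde y=P_{i-1}\tilde y-\langle\tilde y,u_i\rangle u_i/\|u_i\|^2$, the vector $p_0\omega$ is a combination of $P_{i-1}\tilde y$ and $u_i$ with coefficients $O(d\sqrt m)$. Round these coefficients to obtain $a$ and $b$. The shift $e=aP_{i-1}\tilde y+bu_i$ is then within $2d^{-3}$ of $p_0\omega$.

Let $\theta$ be the largest multiple of $d^{-3}$ strictly below $\langle p,(I-P_{i-1})\tilde y\rangle$. Then $\gamma(\Theta)>0$. Also $p-e\in\Theta$, because $e$ is in the range of $P_{i-1}$. Hence
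$$\frac{\pi(p)}{\gamma(p)}=\frac{\exp(\langle p,e\rangle-\|e\|^2/2)}{\gamma(\Theta)}\ge\frac{\exp(p_0^2/2-1)}{\gamma(\Theta)}. \tag{5}$$

Let $\Gamma\subseteq C_i$ consist of the points $p'$ that satisfy three conditions:
$$p'\in\Theta,\qquad\langle p',u_i\rangle\in[-\tau,\tau]\cap\big(\langle p,u_i\rangle+[-d^{-3},d^{-3}]\big),\qquad\langle p',\omega\rangle\in p_0+[1/d,2/d].$$
They involve orthogonal components of $p'$, so they are independent under $\gamma$. Since $\tau^2=O(\log d)$ and $|p_0|\le4\sqrt m$,
$$\gamma(\Gamma)\ge d^{-O(1)}\gamma(\Theta)\exp(-p_0^2/2). \tag{6}$$

Every $p'\in\Gamma$ satisfies $\langle p'-p,\tilde y\rangle\ge d^{-2}-3d^{-3}\ge d^{-2}/2$. A codeword in $C_i$ satisfying this halfspace inequality would beat $p$ by at least $\alpha d^{-2}/2>2Q^{-2}$. No such codeword exists, so (G2) gives $\gamma(\Gamma)\le d^3/M$. Combine this with (5) and (6). ∎

**Lemma 11.** *For each $(s,j)$, the probability that $\mathcal G$ holds and phase $(s,j)$ is short is at most $2^{-m}$.*

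*Proof.* We write $(v_j,z_j)$ for the pair introduced in this phase.

*Scripts.* A script records the number of answered queries. For each one, it records the returned rounded value, in units of $2^{-w}$, modulo $4$. It also describes the returned piece:

* A barrier or chain piece is described by its index and sign.
* A previously returned wall piece is described by the iteration at which it first appeared.
* A *new* wall piece is described by its stage and a hint from Lemma 10.

The query that ends the phase has a local coordinate $y$ that passes $j$. On $\mathcal G$, the vector $\sqrt m\|u_j\|^2P_{j-1}y/y_j$ is then within $3\delta\sqrt m$ of $v_j$. The script also records the length of this vector to the nearest integer. This length and the direction of $P_{j-1}y$ determine a winning estimate. There are $d^{O(q+1)}$ scripts.

*The replay.* Fix a script with $k\le q$ new wall pieces. Fix a list of distinct codeword indices for them; there are at most $M^k$ lists. Let $E$ be the event that $\mathcal G$ holds and that the phase is short and follows this script and list. Condition on the pairs $(v_l,z_l)$ of all earlier phases and on all unlisted codewords.

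The Keeper runs the algorithm with the listed codewords deleted, and takes the snapshot at the start of the phase. This snapshot depends only on $A$. On $E$ it is the true snapshot, since deleting pieces that were never returned changes no answer.

Suppose the Player is given $\mathcal E(v_j;z_j)$, and is given $\mathcal E(p;z)$ for each listed codeword when it first appears. She can then produce every answer. For pieces built from these vectors, she knows the gradient exactly, and the Keeper sends an approximation of the lifted origin in (3). The Keeper knows every other scripted piece, and sends its rounded gradient and finer approximations of its coefficients. In both cases, $O(dL)$ bits determine the rescaled value to within $2^{-w}$. The residue modulo $4$ then fixes the rounded value.

Lemma 4 now applies. The Player aborts if the replay becomes undefined or exceeds time $t_0$. On $E$, the replay reproduces the phase and she wins.

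*Change of measure.* Consider a second experiment, in which each listed codeword is generated when it first appears. Draw $p$ from (4), using the scripted hint and the current query. Draw a fresh $z'\sim N(0,d^8I_n)$. Set $z=z'+bz_j/\sqrt m$ if the codeword belongs to stage $s$, and $z=z'$ otherwise.

For stage $s$, linearity gives
$$\mathcal E(p;z)=\mathcal E(0;z')+\mathcal E(p'+aP_{j-1}\tilde y;\,0)+\frac b{\sqrt m}\mathcal E(v_j;z_j).$$
Draw all the vectors $z'$ in advance, and let $Z$ be their span. The Player knows $A$ on $Z$, so she can compute all three terms. For an earlier stage she knows $p$ itself, and can again compute $\mathcal E(p;z)$. The second experiment is therefore a legal protocol for the game, with $V$ the range of $P_{j-1}$. It wins with probability at most $2^{-2m}$.

On $\mathcal G$, the mask shift has norm $O(d^2)$ and $\|z\|=O(d^{9/2})$. So the shift changes the density of $z$ by a factor $1+o(1)$. Together with Lemma 10, this shows that on $E$ the conditional density of each listed codeword in the second experiment is at least $Md^{-O(1)}$ times its true density. Multiplying these densities gives
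$$\Pr[E]\le\big(d^{O(1)}/M\big)^k\,2^{-2m}.$$
Summing over lists and scripts gives $d^{O(q+1)}2^{-2m}\le2^{-m}$ for small $c$. ∎

By Lemmas 9 and 11, this class has depth $SN=\Theta(d^{1/4}L/\log^{5/4}d)$. This completes the proof of Theorem 3.

## 5 Communication Lower Bounds for the Unmasking Game

We now prove Theorem 2, starting with two simplifications.

**Removing the side information.** Fix the protocol's randomness. Condition on $P_{V^\perp}A$, $AP_Z$ and $P_Zz$, where $P$ denotes orthogonal projection. The remaining block $A'=P_VAP_{Z^\perp}$ and the vector $z'=P_{Z^\perp}z$ are still independent Gaussians. The Player's input is a function of $(z',A'z'+v)$, and we may project her output onto $V$.

Drop the primes, and let $m$ and $n$ now denote $\dim V$ and $\dim Z^\perp$. Then $n\ge48m$, and the Player holds $(z,h)$ with $h=Az+v$. She sends at most $m\log Q$ bits and receives at most $m^2\log Q$ bits. With $\beta=6\delta$, winning implies $\|v\|\le3\sqrt m$ and $\|\hat v-v\|\le\beta\sqrt m$.

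**Outcomes.** Round the output to a nearest point $u\in\beta\mathbb Z^m$. Winning implies $\|u-v\|\le2\beta\sqrt m$ and $\|u\|\le4\sqrt m$. There are at most $Q^m$ grid points of this norm. An *outcome* is a transcript together with one of them.

Each outcome determines a set $X$ of inputs $(z,h)$ consistent with the Player's messages and output. This set does not depend on $A$. There are at most $Q^{m^2+2m}$ outcomes in total. At most $Q^{2m}$ are consistent with a given $A$, and their sets are disjoint.

We intersect every $X$ with $\{\|h\|_\infty\le Q^2/2\}$. If $\|z\|^2\le Q$, each $h_i$ is conditionally a centered Gaussian of variance at most $Q^3+1$. So this restriction discards probability at most $e^{-\Omega(Q)}\le Q^{-m}$.

For each outcome define
$$H_X(v)=\Pr_z[(z,Az+v)\in X],\qquad\nu_X(d\xi)=(2\pi)^{-m}e^{-\beta^2\|\xi\|^2/2}\,|\widehat H_X(\xi)|\,d\xi,$$
where $\widehat H(\xi)=\int H(v)e^{-i\langle\xi,v\rangle}dv$. Both depend on $A$. We have $|\widehat H_X|\le\int H_X\le Q^{2m}$. The weight multiplying $|\widehat H_X|$ has integral at most $Q^m$. Hence $\nu_X(\mathbb R^m)\le Q^{3m}$.

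The first lemma is a Fourier counterpart of the Orthogonal Vector Game of [MSSV22]. A short transcript cannot be tuned to many robustly independent frequencies.

**Lemma 12.** *With probability at least $1-Q^{-m^2}$ over $A$, every outcome has a subspace $Y$ of dimension at most $m/2$ such that*
$$\nu_X\{\xi:\operatorname{dist}(\xi,Y)>Q^{-1/2}\}\le Q^{-3m}. \tag{7}$$

*Proof.* Fix an outcome and let $\psi(z,h)=\gamma(z)\mathbf 1_X(z,h)$. Substituting $v=h-Az$ gives
$$\widehat H_X(\xi)=\widehat\psi(-A^\top\xi,\xi).$$
For each fixed $\xi$, Plancherel's identity in $z$ yields
$$\int|\widehat\psi(\zeta,\xi)|^2d\zeta\le(2\pi)^nQ^{4m}\int\gamma(z)^2dz=\pi^{n/2}Q^{4m}. \tag{8}$$

Let $k=\lceil m/2\rceil$. Call $(\xi_1,\dots,\xi_k)$ *spread* if each $\xi_i$ is at distance more than $Q^{-1/2}$ from the span of its predecessors.

Fix a spread tuple. Given $A^\top\xi_1,\dots,A^\top\xi_{i-1}$, the vector $A^\top\xi_i$ is Gaussian with covariance at least $QI_n$. Its density is therefore at most $(2\pi Q)^{-n/2}$. By (8) and Cauchy–Schwarz, the conditional expectation of $|\widehat H_X(\xi_i)|$ is at most $Q^{2m-n/4}\le Q^{-10m}$. Integrating against the weights gives
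$$\mathbb E_A\,\nu_X^{\otimes k}(\text{spread tuples})\le Q^{-9mk}.$$

Suppose (7) fails for every subspace of dimension less than $k$. Integrating one frequency at a time then shows that the spread tuples have measure at least $Q^{-3mk}$. By Markov's inequality, this has probability at most $Q^{-6mk}\le Q^{-3m^2}$. Take a union bound over the outcomes. ∎

The next lemma replaces a narrow Gaussian around the Player's guess by one wide Gaussian that is the same for all outcomes. Below, $C$ and $C'$ are absolute constants, independent of $\beta$.

**Lemma 13.** *If (7) holds with $\dim Y\le m/2$, and $\|u\|\le4\sqrt m$, then*
$$\mathbb E_{v\sim N(u,\beta^2I)}H_X(v)\le C^m\beta^{-m/2}\,\mathbb E_{v\sim N(0,6I)}H_X(v)+2Q^{-3m}.$$

*Proof.* Let $\Pi$ project onto $Y^\perp$, and let $J=6m$. For $0\le l\le2J$, let $I_l$ be the mean of $H_X$ under $N(u,\beta^2I+(l/J)\Pi)$. Put $t(\xi)=\exp(-\|\Pi\xi\|^2/(2J))$. Fourier inversion gives
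$$I_l=(2\pi)^{-m}\int\widehat H_X(\xi)\,e^{i\langle\xi,u\rangle-\beta^2\|\xi\|^2/2}\,t(\xi)^l\,d\xi .$$

Consider the polynomial
$$\varphi(t)=\sum_{k=J+1}^{2J}\binom{2J}kt^k(1-t)^{2J-k}=\sum_{l=J+1}^{2J}\varphi_lt^l.$$
The binomial theorem gives $\sum_l|\varphi_l|\le9^J$. For $t\in[0,1]$, it also gives
$$0\le1-\varphi(t)\le\min\{1,\,4^J(1-t)^J\}.$$
If $\|\Pi\xi\|\le Q^{-1/2}$, then $1-t(\xi)\le1/(2JQ)$, and so $1-\varphi(t(\xi))\le Q^{-6m}$. Using (7) for the other frequencies,
$$\Big|I_0-\sum_l\varphi_lI_l\Big|\le Q^{-6m}\nu_X(\mathbb R^m)+Q^{-3m}\le2Q^{-3m}.$$

For $J<l\le2J$, the covariance defining $I_l$ has eigenvalue $\beta^2$ on $Y$ and an eigenvalue in $[1,3]$ on $Y^\perp$. The corresponding density is at most
$$(2\pi)^{-m/2}\beta^{-m/2}e^{-\|v-u\|^2/6}\le(2\pi)^{-m/2}\beta^{-m/2}e^{3m}e^{-\|v\|^2/12}.$$
This is $(\sqrt6\,e^3)^m\beta^{-m/2}$ times the density of $N(0,6I)$. The lemma follows with $C=9^6\sqrt6\,e^3$. ∎

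*Proof of Theorem 2.* Fix $A$ satisfying the conclusion of Lemma 12. On the ball $\|v-u\|\le2\beta\sqrt m$, the density $\gamma(v)$ is at most $(e^2\beta)^m$ times the density of $N(u,\beta^2I)$. Summing over the outcomes consistent with $A$, the probability of winning with $\|h\|_\infty\le Q^2/2$ is at most
$$(e^2\beta)^m\sum_X\mathbb E_{v\sim N(u_X,\beta^2I)}H_X(v).$$
There are at most $Q^{2m}$ terms. Their sets are disjoint, so $\sum_XH_X\le1$ pointwise. By Lemma 13, the expression is at most
$$(e^2\beta)^m\big(C^m\beta^{-m/2}+2Q^{-m}\big).$$

Adding the discarded probabilities $Q^{-m}$ and $Q^{-m^2}$ gives a total of at most $(C'\beta)^{m/2}$. Choose $\delta=\beta/6$ small enough that $C'\beta\le2^{-8}$. The winning probability is then at most $2^{-4m}$. The present $m$ is at least half of the original one, so the theorem follows. ∎
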